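# Null-controllability for the plate equation with weak structural damping: boundary control on almost every domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be the Dirichlet Laplacian on a smooth, bounded, connected domain $\Omega\subset\mathbb R^d$, $d\ge2$. We consider the hinged plate
$$u_{tt}+\Delta^2u+\rho A^\alpha u_t=0$$
with one control, either $u$ or $\Delta u$, on an open part $\Gamma$ of the boundary. We prove that for almost every $\Omega$, with respect to an explicit class of Gaussian measures on the $C^\infty$ deformations of any given domain, the plate is null-controllable for every nonempty $\Gamma$, every $T>0$, every $\alpha\in(0,1)$ and every $\rho>0$. No condition is placed on the rays. For $\alpha\le1/2$ the statement is false on a spherical shell.

The proof rests on an almost sure subexponential lower bound for boundary traces of clusters of eigenfunctions. For the undamped plate, the same bound gives controllability of data with stretched-exponentially decaying Fourier coefficients.

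## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge 2$, be bounded and connected, with $C^\infty$ boundary and outer normal $\nu$. Let $A=-\Delta$ with domain $H^2\cap H^1_0$. Denote its eigenvalues by $\mu_j$ and its real orthonormal eigenfunctions by $\varphi_j$, and let $X^s$ be the space with norm $\|A^{s/2}\cdot\|$. For a nonempty open set $\Gamma\subset\partial\Omega$, consider
$$
\begin{aligned}
&u_{tt}+\Delta^2u+\rho A^\alpha u_t=0 &&\text{in }\Omega\times(0,T),\\
&u=f1_\Gamma,\quad \Delta u=g1_\Gamma&&\text{on }\partial\Omega\times(0,T),\\
&u(0)=u^0,\quad u_t(0)=u^1.
\end{aligned}\tag{1}
$$
Here $0<\alpha<1$, and only one of the controls $f,g$ will be used. By the solution of (1) we mean the series $\sum u_j(t)\varphi_j$ which has the given initial data and satisfies
$$u_j''+\rho\mu_j^\alpha u_j'+\mu_j^2u_j=\int_\Gamma(g-\mu_jf)\,\partial_\nu\varphi_j .\tag{2}$$
This is the weak formulation of Avdonin and Edward [AE1, AE2], tested on one mode at a time. As in their integration by parts formulas, the damping contributes no boundary term.

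The term $A^\alpha u_t$ models structural damping [CR]. For the beam with $\rho<2$, boundary null-controllability is proven in [AE2] by using gaps between the frequencies. A general plate presents two obstacles. There are no such gaps, and a mode carried by trapped rays can be as small as $e^{-c\sqrt{\mu_j}}$ on $\Gamma$. The damping only supplies a factor $e^{-\rho T\mu_j^\alpha/2}$, which cannot compensate when $\alpha<1/2$. One would therefore expect weak damping to require a geometric condition on $\Gamma$. We show that almost every domain needs none.

### 1.1 Main Results

Fix any domain $\Omega_*$ as above, with boundary $\Sigma$ and normal $\nu_*$. Choose $r_*$ so that $(x,t)\mapsto x+t\nu_*(x)$ embeds $\Sigma\times(-r_*,r_*)$. For $h$ in
$$\mathcal U=\{h\in C^\infty(\Sigma;\mathbb R):\|h\|_\infty<r_*\},$$
let $\Omega_h$ be the domain with boundary $\{x+h(x)\nu_*(x)\}$. We identify $\partial\Omega_h$ with $\Sigma$.

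**Definition.** Let $e_j$ be a real orthonormal basis of Laplace–Beltrami eigenfunctions on $\Sigma$, ordered by eigenvalue. Let $\sigma_j>0$ satisfy
$$\sigma_j=O(j^{-k})\ \text{ for every }k,\qquad \sigma_j\ge c\,j^{-\log\log j}\ \text{ for }j\ge3.\tag{3}$$
Fix a real $h_*\in C^\infty(\Sigma)$ and put $h=h_*+\xi$, where $\xi=\sum\sigma_j\xi_je_j$ and the $\xi_j$ are independent standard Gaussians. A property holds for *almost every domain* if it holds for $\Omega_h$ almost surely on the event $h\in\mathcal U$.

The function $h$ is almost surely smooth, and its law charges every nonempty open subset of $C^\infty(\Sigma)$. So the results below hold for a dense set of smooth domains, including domains with stable periodic rays that never meet $\Gamma$. Since $h_*$ is arbitrary, they are prevalent in the sense of [HSY].

For $n\in\mathbb N$ put $D=n^{-1/4}(A-n)$. A *cluster at $n$* is a linear combination of the $\varphi_j$ with $|\mu_j-n|\le n^{1/4}/2$.

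**Theorem 1.** *Almost every domain has the following property. For every nonempty open $\Gamma\subset\partial\Omega$, every $\beta>0$ and all sufficiently large $n$, every cluster $u$ at $n$ satisfies*
$$\|u\|_{L^2(\Omega)}\le e^{n^\beta}\sum_{p\ge0}\|\partial_\nu D^pu\|_{L^2(\Gamma)}.\tag{4}$$

In particular $\|\partial_\nu\varphi_j\|_{L^2(\Gamma)}\ge c_\beta e^{-\mu_j^\beta}$ for every $\beta>0$. For control it is essential that (4) also limits cancellation between neighbouring modes.

**Theorem 2.** *Almost every domain has the following property. Let $\Gamma\subset\partial\Omega$ be nonempty and open, and let $\alpha\in(0,1)$, $\rho>0$, $T>0$.*

*A) (Dirichlet control) Let $g=0$. For each $(u^0,u^1)\in X^{-1}\times X^{-3}$ there is a control $f$ for which $u(T)=u_t(T)=0$ and*
$$\|f\|_{L^2(\Gamma\times(0,T))}\le C(\|u^0\|_{X^{-1}}+\|u^1\|_{X^{-3}}).$$

*B) (Moment control) Let $f=0$. For each $(u^0,u^1)\in X^{1}\times X^{-1}$ there is a control $g$ for which $u(T)=u_t(T)=0$ and*
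$$\|g\|_{L^2(\Gamma\times(0,T))}\le C(\|u^0\|_{X^{1}}+\|u^1\|_{X^{-1}}).$$

*The constant $C$ depends only on $\Omega,\Gamma,\alpha,\rho,T$.*

**Theorem 3.** *Let $\rho=0$. On almost every domain, for every nonempty open $\Gamma$ and every $T>0$, all data satisfying*
$$\sum_j e^{\mu_j^{b}}\big(|u_j^0|^2+|u_j^1|^2\big)<\infty\quad\text{for some }b>0$$
*can be steered to rest by an $L^2$ Dirichlet control, and also by an $L^2$ moment control.*

The words "almost every" cannot be removed from Theorem 2.

**Proposition 1.** *Let $\Omega=\{1<|x|<2\}$ and $\Gamma=\{|x|=1\}$. Both parts of Theorem 2 fail for every $T$ if $\alpha<1/2$, and for small $T$ if $\alpha=1/2$.*

The idea behind Theorem 1 is that the fine structure of the boundary scatters trapped waves. We divide the boundary into cells of the size of a wavelength, and count the cells on which the trace of a cluster exceeds a threshold. Suppose that lowering the threshold adds few cells. Green's formula then imposes more linear constraints on the random boundary than the cluster has free parameters, which is very unlikely. Hence the set of cells keeps growing, and it reaches $\Gamma$ within $O(\log\log n)$ steps.

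The next subsection discusses earlier work. Section 2 collects facts on frequencies and traces. Section 3 constructs the test solutions for Green's formula, and Section 4 proves Theorem 1. The control results are proven in Section 5, and open questions are listed in Section 6. The appendix contains two genericity lemmas.

### 1.2 Literature review

For the structurally damped beam, see [AEI] for interior control, [AE, AE2] for boundary control, and [ES] for coupled beams. These works use biorthogonal families or window estimates of the kind found in [SAI]. For plates with $\alpha<1$, boundary control is treated in [AE1] on rectangles and, for $\alpha<1/2$, on the disk. On general domains Miller [M] proved interior null-controllability from any open set for $1/2<\alpha<3/2$. His lower limit comes from the loss $e^{C\sqrt\mu}$ in the method of Lebeau and Robbiano [LR]. That loss is attained by whispering gallery modes, see for instance [LL], and Proposition 1 is a simple consequence of this known phenomenon.

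For the undamped plate and Schrödinger equations, boundary controllability is known under the geometric control condition [Le], and in special geometries such as the disk [ALM]. We know of no earlier null-controllability theorem for $\alpha<1/2$ that allows stable trapped rays.

Generic results such as [U, OZ] give qualitative properties of the spectrum, without high frequency estimates. In scattering theory, Lafontaine, Spence and Wunsch [LSW] remove the exponential effects of trapping by discarding a small set of frequencies. In a control problem no frequency can be discarded.

Several tools are borrowed. Treating concentrated and spread vectors separately, and comparing nets with small ball probabilities, is a method from random matrix theory [RV]. Step 3 of Section 4 is a form of Hadamard's variation formula. The trace bounds of Section 2.2 are of Rellich type, compare [BH]. We apply a theorem of Logunov and Malinnikova [LM] after reflection across the boundary, as Burq and Moyano do in [BM]. Low modes are added by an argument in the spirit of Haraux [Ha].

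## 2 Frequency set and boundary traces

### 2.1 Frequency set

The frequencies associated with an eigenvalue $\mu$ are the roots of $z^2+\rho\mu^\alpha z+\mu^2$. For large $\mu$ they are
$$z^\pm(\mu)=-\tfrac12\rho\mu^\alpha\pm i\sqrt{\mu^2-\tfrac14\rho^2\mu^{2\alpha}}.$$
A non-real root determines $\mu=|z|$. A real root is negative and belongs to at most two values of $\mu$, since the polynomial is then strictly convex in $\mu$. A double root occurs for at most one $\mu$.

The next two lemmas are proven in the appendix.

**Lemma 1.** *For almost every domain and every $\tau>0$, the number of eigenvalues with $|\mu_j-\lambda^2|\le\tau\lambda$ is at most $C_d|\Omega|\tau\lambda^{d-1}$ for large $\lambda$.*

**Lemma 2.** *On almost every domain, two eigenfunctions with different eigenvalues cannot have the same normal derivative on a nonempty open subset of the boundary.*

For the beam, a root shared by two eigenvalues obstructs controllability [AE2]. Lemma 2 removes this obstruction, which is why Theorem 2 has no restriction on $\rho$.

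### 2.2 Trace estimates

Until the end of Section 4, $n$ is large and
$$\lambda=n^{1/2},\qquad W=\lambda^{1/2},\qquad N=\lambda^{d-1},\qquad\text{so that } D=(A-n)/W.$$
Only a bounded number $k_0=k_0(d)$ of derivatives of the boundary will enter the estimates. Put
$$\mathcal U_M=\{h\in\mathcal U:\ \|h\|_\infty\le r_*-1/M,\ \|h\|_{C^{k_0}}\le M\}.$$
We fix $M$. All constants are uniform over the domains $\Omega_h$ with $h\in\mathcal U_{2M}$. We write $\|\cdot\|_\Omega$, $\|\cdot\|_\partial$, $\|\cdot\|_Z$ for the $L^2$ norms on $\Omega$, $\partial\Omega$ and $Z\subset\partial\Omega$. With $\nabla_T$ the tangential gradient, set
$$\|f\|_{1,\lambda}=\|f\|_\partial+\lambda^{-1}\|\nabla_Tf\|_\partial .$$

Multiply $(\Delta+n)v$ by $H\cdot\nabla\bar v$, where the vector field $H$ extends $\nu$, and integrate by parts. Estimate $\|\nabla v\|_\Omega$ by Green's formula. This gives the Rellich inequality
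$$\|\partial_\nu v\|_\partial\le C\big(\lambda\|v\|_{1,\lambda}+\lambda\|v\|_\Omega+\|(\Delta+n)v\|_\Omega\big).\tag{5}$$

Let $\lambda^{-1/12}\le\tau\le\tau_0$, with $\tau_0$ a small constant. Let $\mathcal E$ be the spectral subspace of $A$ for $|\mu-n|\le\tau\lambda$, and $P$ the projection onto it. Let $B:\mathcal E\to L^2(\partial\Omega)$ be the normal derivative. Then
$$c\lambda\|y\|_\Omega\le\|By\|_\partial\le\|By\|_{1,\lambda}\le C\lambda\|y\|_\Omega,\qquad y\in\mathcal E.\tag{6}$$
For the upper bound, apply (5) to $y$ and to $H\cdot\nabla y$ with $H$ tangent to the boundary. For the lower bound, the multiplier $x\cdot\nabla\bar y$ gives
$$\int_{\partial\Omega}(x\cdot\nu)|By|^2=(2+O(\tau))\lambda^2\|y\|_\Omega^2 .$$

Put $R=(A-n)^{-1}(1-P)$. For a smooth function $f$ on $\partial\Omega$ with a smooth extension $F$, put
$$Ef=(1-P)F-R(-\Delta-n)F.$$
Green's formula gives
$$Ef|_{\partial\Omega}=f,\qquad PEf=0,\qquad(-\Delta-n)Ef=B^*f,\qquad E=-(\partial_\nu R)^*.\tag{7}$$
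By (5) and (6), with operator norms taken between $L^2$ spaces,
$$\|R\|\le\frac1{\tau\lambda},\qquad\|\partial_\nu R\|=\|E\|\le\frac C\tau,\qquad\|\partial_\nu Ef\|_\partial\le\frac{C\lambda}\tau\|f\|_{1,\lambda}.\tag{8}$$

### 2.3 Cells and propagation of smallness

Choose a maximal $r_1/\lambda$-separated set $\{x_i\}\subset\Sigma$. The *cell* $Q_i$ is the ball in $\Sigma$ of radius $2r_1/\lambda$ about $x_i$. We take $r_1=r_1(M)$ so small that the cells have Euclidean diameter at most $1/\lambda$ on each $\partial\Omega_h$. There are $O(N)$ cells, with bounded overlap.

Take a partition of unity $\theta_i\in C_c^\infty(Q_i)$ with $\theta_i\ge0$, $\int\theta_i\ge c/N$ and $|\nabla^k\theta_i|\le C_k\lambda^k$. For a set $I$ of indices put
$$Z_I=\bigcup_{i\in I}Q_i,\qquad\chi_I=\sum_{i\in I}\theta_i,\qquad s_I=(|I|/N)^{1/(d-1)}.$$
Then $|Z_I|\asymp|I|/N$. Splitting the integral at $|x-x'|=s_I$ gives
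$$\int_{Z_I}|x-x'|^{2-d}\,dx'\le Cs_I,\qquad x\in\partial\Omega.\tag{9}$$

To a real cluster $u$ at $n$ of norm one we associate its *trace*
$$G(x)=(\partial_\nu D^pu(x))_{p\ge0}\in\ell^2 .$$
Since $\|D^pu\|_\Omega\le2^{-p}$, elliptic regularity gives $\|D^pu\|_{C^2}\le\lambda^C2^{-p}$.

**Lemma 3.** *For every $\eta_1>0$ there is $C$ with the following property. If $\epsilon\le1/\lambda$ and $\sup_{Q_i}|G|>\epsilon$, then $|G|\ge\epsilon^C$ on $Q_i$ outside a set of measure at most $\eta_1|Q_i|$.*

Proof: We use the following case of [LM, Theorem 5.1]. Let $H$ solve $\operatorname{div}(a\nabla H)=0$ in a fixed ball $\mathcal B\subset\mathbb R^{d+1}$, with $a$ symmetric, uniformly elliptic and Lipschitz. Let $F\subset\frac12\mathcal B$ have $d$-dimensional Hausdorff content at least $m>0$. Then
$$\sup_{\mathcal B/2}|\nabla H|\le C\big(\sup_F|\nabla H|\big)^\vartheta\big(\sup_{\mathcal B}|\nabla H|\big)^{1-\vartheta},$$
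where $C,\vartheta>0$ depend only on $m$, $\mathcal B$ and the bounds for $a$.

For a real unit vector $\omega\in\ell^2$ put
$$H(t,x)=\sum_p\omega_p\cosh(t\sqrt A)D^pu(x).$$
This function is harmonic in $\mathbb R\times\Omega$ and vanishes on $\mathbb R\times\partial\Omega$. Let $S$ be the backward shift on $\ell^2$. Since $A=n+WD$,
$$\partial_\nu H(t,x)=\omega\cdot\cosh\big(t\sqrt{n+WS}\big)G(x),$$
where the operator is defined by its power series. For $|t|\le C/\lambda$ we thus have $|\nabla H|\le C|G(x)|$ on the boundary, and $|\nabla H|\le\lambda^C$ inside.

Pass to boundary normal coordinates near $x_i$, extend $H$ oddly across the boundary, and dilate by $\lambda$. The result solves an equation of the above type, with uniform bounds. Suppose $|G|\le\epsilon'$ on a set $F'\subset Q_i$ of measure at least $\eta_1|Q_i|$. Take for $F$ the image of $[-1/\lambda,1/\lambda]\times F'$. Setting $t=0$ and varying $\omega$, we get $\epsilon<\lambda^C(\epsilon')^\vartheta$. As $\epsilon\le1/\lambda$, this is impossible when $\epsilon'$ is a large enough power of $\epsilon$. $\Box$

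### 2.4 A small ball estimate

**Lemma 4.** *Let $\mathcal M\subset H^1(\Sigma)$ have complex dimension $q$. Suppose that $\|\psi\|_{H^1}\le\Lambda\|\psi\|_{L^2}$ on $\mathcal M$, with $\Lambda\ge e^e$. Then*
$$\mathbb P\Big(\Big|\int_\Sigma\xi\psi\Big|\le t\|\psi\|_{L^2}\ \text{ for all }\psi\in\mathcal M\Big)\le\big(t\,\Lambda^{C\log\log\Lambda}\big)^{q/2}.$$

Proof: At least half the norm of $\psi=\sum\psi_je_j$ is carried by the indices $j\le C\Lambda^{d-1}$. By (3),
$$\|(\sigma_j\psi_j)\|_{\ell^2}\ge\Lambda^{-C\log\log\Lambda}\|\psi\|_{L^2}.$$
So the event implies $|\Pi(\xi_j)|\le t\Lambda^{C\log\log\Lambda}$, for a fixed orthogonal projection $\Pi$ of rank $q$ in complex $\ell^2$. The real matrix $\operatorname{Re}\Pi$ lies between $0$ and $1$, and has trace $q$ and rank at most $2q$. Hence at least $q/2$ of its eigenvalues are at least $1/4$. The event therefore confines at least $q/2$ independent standard Gaussians to an interval of length $4t\Lambda^{C\log\log\Lambda}$. $\Box$

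## 3 Construction of test solutions

Fix $\beta\in(0,1/10)$ and a nonempty open set $\Gamma_0\subset\Sigma$, and put $\gamma=\beta/(2d)$. Given $s_*,\eta>0$, call a pair $\emptyset\ne I\subset I'$ *stalled* if one of the following holds:

(a) $s_I\le s_*$ and $s_{I'}\le s_I^{1-\gamma}$;

(b) $s_I>s_*$, $\ |I'\setminus I|\le\eta N$, and $Z_{I'}\cap\Gamma_0=\emptyset$.

In case (a) we have $|I'|/|I|\le s_I^{-\beta/2}$ and $s_I\ge1/\lambda$. In case (b) the ratio is bounded. So in both cases
$$|I'|\le C\lambda^{\beta/2}|I|.\tag{10}$$
For a stalled pair we write $\chi=\chi_{I'}$, $\theta=1-\chi$ and $Y=\operatorname{supp}\theta$. Note that $Y\subset\bigcup_{i\notin I'}Q_i$.

**Proposition 2.** *There are $s_*,\delta>0$, and for each $\tau_*\in(0,\tau_0]$ there are $\eta,c,C>0$, such that the following holds for large $n$. Suppose*
$$\#\{j:|\mu_j-n|\le\tau_*\lambda\}\le\delta N.\tag{11}$$
*Let $(I,I')$ be stalled. Define $\mathcal E$ using $\tau=s_{I'}^{1/12}$ in case (a) and $\tau=\tau_*$ in case (b). Then there is a subspace $\mathcal E_0\subset\mathcal E$, invariant under conjugation, with two properties.*

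*A) $\operatorname{dist}(y,\mathcal E_0)\le\|By\|_Y$ for all $y\in\mathcal E$.*

*B) Let $Z\subset Z_I$ be measurable with $|Z_I\setminus Z|\le\eta|I|/N$. Then there is a linear space $\mathcal V$ of sequences $V=(v_p)_{p\ge0}$ in $C^\infty(\overline\Omega)$, on which $|V|:=\|\partial_\nu v_0\|_Z$ is a norm, such that*
$$\dim\mathcal V\ge\max(c|I|,\,20\dim\mathcal E_0),\tag{12}$$
$$(-\Delta-n)v_p=Wv_{p-1}\quad(v_{-1}=0),\qquad v_p=0\ \text{ on }\partial\Omega\setminus Y,\tag{13}$$
$$\sum_{p\ge1}\|\partial_\nu v_p\|_\partial\le C\lambda^{-1/4}|V|,\qquad\sum_{p\ge0}\|v_p\|_{C^4}\le\lambda^C|V|.\tag{14}$$

The proof occupies the rest of this section. We repeatedly use the following consequence of the singular value decomposition.

**(HS)** For $m>0$, a Hilbert–Schmidt operator $\mathcal T$ has norm at most $\|\mathcal T\|_{HS}/\sqrt m$ on a subspace of codimension at most $m$.

### 3.1 Case (a): few cells

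Write $s'=s_{I'}$. Let $\mathcal E_0$ be spanned by the eigenvectors of $B^*\theta B$ with eigenvalue less than $\tau^2\lambda^2$. Since $\tau\lambda\ge1$, part A holds.

**Step 1: the dimension of $\mathcal E_0$.** We claim that
$$\dim\mathcal E_0\le C|I'|(s'+\tau^2)\le Cs_*^{1/10}|I|.\tag{15}$$
The second inequality follows from (a), because $(1-\gamma)/6-\beta/2>1/10$.

For the first, take $y\in\mathcal E_0$ and put $\phi=By$, $F=(A-n)y$. Since $\theta=1$ off $Z_{I'}$, (6) gives
$$\|\phi\|_{\partial\Omega\setminus Z_{I'}}+\|F\|_\Omega\le C\tau\|\phi\|_\partial.\tag{16}$$
Let $\Phi$ be the outgoing fundamental solution of $-\Delta-n$. Green's representation and the jump relation give, for $x\in\partial\Omega$,
$$\tfrac12\phi(x)=\int_{\partial\Omega}\partial_{\nu(x)}\Phi(x-x')\phi(x')\,dx'+\int_\Omega\partial_{\nu(x)}\Phi(x-x')F(x')\,dx'.$$
With $r=|x-x'|$, the second kernel is bounded by $Cr^{1-d}(1+\lambda r)^{(d-1)/2}$. The first has an additional factor $r$, because $\nu(x)\cdot(x-x')=O(r^2)$ on the boundary.

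By Schur's test, the parts of these kernels with $r\le1/\lambda$ define operators of norm $O(\lambda^{-1/2})$. For the second kernel, write $r^{1-d}$ as the geometric mean of $r^{1/2-d}$ and $r^{3/2-d}$.

Now consider the parts with $r>1/\lambda$, for $x\in Z_{I'}$. By (9), the first kernel has squared Hilbert–Schmidt norm at most $C|I'|s'$ on $Z_{I'}\times Z_{I'}$, and at most $C|I'|$ on $Z_{I'}\times\partial\Omega$. The second has squared norm at most $C|I'|$ on $Z_{I'}\times\Omega$.

By (16), the restriction map $B\mathcal E_0\to L^2(Z_{I'})$ is therefore within $O(\lambda^{-1/2})$, in operator norm, of a map with squared Hilbert–Schmidt norm at most $C|I'|(s'+\tau^2)$. Also by (16), the restriction map is bounded below by $1/2$ when $\tau_0$ is small. This proves (15).

**Step 2: solutions with small boundary values on $Z_{I'}$.** Let $\mathcal J(t)=c_dt^{-d/2}J_{d/2}(t)$, normalized by $\mathcal J(0)=1$. It is positive on $[0,1]$, and $|\mathcal J|+|\mathcal J'|\le C(1+t)^{-(d+1)/2}$. With $r=|x-x_i|$, the function
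$$w_i(x)=\lambda^{(d+1)/2}\,\nu(x_i)\cdot(x-x_i)\,\mathcal J(\lambda r)$$
solves $(\Delta+n)w_i=0$ in $\mathbb R^d$. It is $O(r^{(1-d)/2})$, so $\|w_i\|_\Omega\le C$.

On the boundary, $\nu(x_i)\cdot(x-x_i)$ and $\nu(x)\cdot(x-x_i)$ are $O(r^2)$, and the tangential part of $\nu(x_i)$ is $O(r)$. Hence
$$|w_i|+\lambda^{-1}|\nabla_Tw_i|\le Cr^{(3-d)/2},$$
$$\lambda^{-1}\partial_\nu w_i=N^{1/2}\,\nu(x_i)\cdot\nu(x)\,\mathcal J(\lambda r)+O(r^{(5-d)/2}).\tag{17}$$
By (9), $\|\chi w_i\|_{1,\lambda}^2\le Cs'$.

If $\eta$ is small, then $|Z\cap Q_i|\ge|Q_i|/2$ for at least half of the indices $i\in I$. Given $\kappa\ge2$, choose among these a set $I_0$ with $2\kappa/\lambda$-separated centres and $|I_0|\ge c_\kappa|I|$. For $i\in I_0$, cut off the main term of (17) to $r<\kappa/\lambda$. These functions have disjoint supports, and their norms on $Z$ are at least some $c_1>0$ independent of $\kappa$. What remains of (17) has squared norm at most $C(\kappa^{-2}+s')$ on $Z$.

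Fix $\kappa$ large and then take $s_*$ small. Apply (HS) three times with $m=|I_0|/6$. We obtain a subspace of $\mathbb C^{I_0}$, of dimension at least $|I_0|/2$, on which $w=\sum t_iw_i$ satisfies
$$\|\partial_\nu w\|_Z\ge\tfrac12c_1\lambda|t|,\qquad\|\chi w\|_{1,\lambda}\le C\sqrt{s'}\,|t|,\qquad\|w\|_\Omega\le C|t|.\tag{18}$$

**Step 3: correction.** Restrict further to those $t$ for which $Pw$ and $B^*(\chi w)$ are orthogonal to $\mathcal E_0$. This lowers the dimension by at most $2\dim\mathcal E_0$. By (15), the remaining dimension satisfies (12) if $s_*$ is small.

On $\mathcal E\ominus\mathcal E_0$ define $K=\theta B(B^*\theta B)^{-1}$. Then $B^*Ky=y$, the function $Ky$ is supported in $Y$, and by (6)
$$\|Ky\|_{1,\lambda}\le C\tau^{-2}\lambda^{-1}\|y\|_\Omega .$$
Put $f_0=KB^*(\chi w)-\chi w$ and
$$v_0=w+Ef_0,\qquad v_1=W(EKPw+Rv_0),\qquad v_p=WRv_{p-1}\quad(p\ge2).$$
We have $B^*f_0=0$, $Pv_0=Pw$, and $Pv_p=0$ for $p\ge1$. The boundary values of $v_0$ and $v_1$ are $\theta w+KB^*(\chi w)$ and $WKPw$. So (7) gives (13).

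By (8) and (18),
$$\|Ef_0\|_\Omega+\lambda^{-1}\|\partial_\nu Ef_0\|_\partial\le C\tau^{-3}\sqrt{s'}\,|t|=C(s')^{1/4}|t|.$$
Thus $|V|\ge c\lambda|t|$ if $s_*$ is small. This fixes $s_*$. Likewise
$$\|v_1\|_\Omega+\lambda^{-1}\|\partial_\nu v_1\|_\partial\le CW\lambda^{-1}\tau^{-3}|t|\le C\lambda^{-1/4}|t|.$$
Each further application of $WR$ multiplies this quantity by at most $C\lambda^{-5/12}$. This gives the first bound in (14).

For the second, note that the boundary values of $v_0,v_1$ are bounded by $\lambda^C|t|$ in the Sobolev norms needed, and the other boundary values vanish. Elliptic regularity applied to (13) gives
$$\sum_p\|v_p\|_{H^{k+2}}\le C\lambda^2\sum_p\|v_p\|_{H^k}+\lambda^C|t|.$$
Iterating a bounded number of times and using Sobolev embedding proves the bound.

### 3.2 Case (b): many cells

Take $\mathcal E_0=\mathcal E$, so that part A is trivial. Now $0\le\chi\le1$, $\chi=0$ on $\Gamma_0$, and $\int\chi\ge c$. The constants in Steps 1 and 2 do not depend on $\tau_*$ or $\eta$.

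**Step 1: a ball of sources.** For $y\notin\overline\Omega$ consider the double layer potential
$$\mathcal D\chi(y)=\int_{\partial\Omega}\chi(x)\frac{\nu(x)\cdot(x-y)}{|x-y|^d}\,dx.$$
For a connected $C^2$ domain, an $L^2$ density whose double layer potential vanishes outside $\overline\Omega$ is constant [F, Chapter 3].

We deduce that, for some uniform $c>0$, there is a ball $\mathcal B$ of radius $c$, at distance between $c$ and $1/c$ from $\overline\Omega$, on which $|\mathcal D\chi|\ge c$. Indeed, in any sequence of domains and densities, a subsequence of the domains converges in $C^2$ and of the densities converges weak-$*$. The limit density vanishes on $\Gamma_0$ and has positive integral, so it is not constant. Its potential is thus nonzero on some closed exterior ball, and on that ball the potentials converge uniformly.

**Step 2: many solutions have a flux through $\chi$.** For $y\in\mathcal B$ let $w_y$ be the multiple of $\Phi(\cdot-y)$ such that, on $\overline\Omega$ and with $r=|x-y|$,
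$$w_y=N^{1/2}e^{i\lambda r}r^{(1-d)/2}\big(1+O(\lambda^{-1})\big),\qquad\lambda^{-1}\nabla w_y=\Big(i\frac{x-y}r+O(\lambda^{-1})\Big)w_y.$$
For $\psi\in L^2(\mathcal B)$ put $w=\int\psi(y)w_y\,dy$, which solves $(\Delta+n)w=0$ in $\Omega$. Define $T_0\psi=w|_{\partial\Omega}$ and $T_1\psi=\lambda^{-1}\partial_\nu w$. Both operators have Hilbert–Schmidt norm $O(N^{1/2})$. The self-adjoint operator
$$F=\frac1{2i}(T_0^*\chi T_1-T_1^*\chi T_0)$$
satisfies
$$\langle F\psi,\psi\rangle=\lambda^{-1}\operatorname{Im}\int\chi\,\partial_\nu w\,\bar w,\qquad|\operatorname{tr}F|=N\Big|\int_{\mathcal B}\mathcal D\chi+O(\lambda^{-1})\Big|\ge cN.$$

We show that many eigenvalues contribute to this trace. Given $\varepsilon>0$, replace the kernels of $T_0,T_1$ by their leading terms, smoothly cut off to $|\nu(x)\cdot(x-y)|\ge\varepsilon$. For each $x$ the cutoff affects a set of $y$ of measure $O(\varepsilon)$. So the Hilbert–Schmidt errors are $O(\sqrt{\varepsilon N})$. Where the cutoff is nonzero, the mixed Hessian of the phase $|x-y|$ on $\partial\Omega\times\mathcal B$ has rank $d-1$. Hörmander's bound $O(\lambda^{-(d-1)/2})$ for such oscillatory integral operators [Hö] shows that the new operators have norm at most $C_\varepsilon$.

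Next compose the first of them with the projection onto the Laplace–Beltrami frequencies at most $\lambda/\varepsilon$ on $\partial\Omega$. Since $\|\nabla_TT_0\|_{HS}\le C\lambda N^{1/2}$, the total error remains $O(\sqrt{\varepsilon N})$. Therefore $F=F_1+F_2$, with
$$\|F_1\|\le C_\varepsilon,\qquad\operatorname{rank}F_1\le C_\varepsilon N,\qquad\|F_2\|_{\rm tr}\le C\sqrt\varepsilon\,N.$$
Let $m$ be the number of eigenvalues of $F$ of modulus greater than $t$. Split $\operatorname{tr}F_1$ using the corresponding spectral projection. On its complement write $F_1=(F-F_2)\Pi_1$, where $\Pi_1$ projects onto $(\ker F_1)^\perp$. This gives
$$cN\le C_\varepsilon m+C_\varepsilon tN+C\sqrt\varepsilon\,N.$$
Choose $\varepsilon$ and then $t$ small, so that $m\ge cN$. Half of these eigenvalues have the same sign. Hence there are $c_2>0$ and a subspace of $L^2(\mathcal B)$, of dimension at least $4c_2N$, on which
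$$\Big|\operatorname{Im}\int\chi\,\partial_\nu w\,\bar w\Big|\ge c_2\lambda\|\psi\|^2.\tag{19}$$

**Step 3: the test solutions.** Put $\delta=c_2/20$. Note that $|Z_{I'}\setminus Z|\le C\eta$. Use (HS) twice with $m=c_2N$, and then (11). We obtain a smaller subspace, of dimension at least $c_2N$, on which
$$\|w\|_{1,\lambda}\le C\|\psi\|,\qquad\|w\|_{Z_{I'}\setminus Z}\le C\sqrt\eta\,\|\psi\|,\qquad B^*(\theta w)=0.$$
Set $v_0=E(\theta w)$ and $v_p=WRv_{p-1}$ for $p\ge1$. Then (13) follows from (7).

The function $w-v_0$ solves the Helmholtz equation and equals $\chi w$ on the boundary. Green's formula therefore gives
$$\operatorname{Im}\int\partial_\nu(w-v_0)\,\chi\bar w=0 .$$
With (19) and (8), this yields
$$c_2\lambda\|\psi\|^2\le\Big|\int\chi\,\partial_\nu v_0\,\bar w\Big|\le C|V|\,\|\psi\|+C\tau_*^{-1}\sqrt\eta\,\lambda\|\psi\|^2.$$
For small $\eta$ we get $|V|\ge c\lambda\|\psi\|$. Thus $\dim\mathcal V\ge c_2N$, which gives (12). The bounds (14) follow from (8) and elliptic regularity, as in case (a). Proposition 2 is proven. $\Box$

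## 4 Proof of Theorem 1

Fix $M$, $\beta\in(0,1/10)$, and nonempty open sets $\Gamma_0\Subset\Gamma_1\Subset\Gamma\subset\Sigma$. Take $s_*,\delta$ from Proposition 2. Let $\mathcal H_n$ be the set of $h\in\mathcal U_M$ for which $\Omega_h$ has at most $\delta N$ eigenvalues with $|\mu-n|\le2\tau_*\lambda$. By Lemma 1 we can fix $\tau_*$ so that almost every $h\in\mathcal U_M$ lies in $\mathcal H_n$ for all large $n$. This fixes $\eta$. Put
$$L_k=\lambda^\beta(\log\lambda)^{2k},\qquad0\le k\le k_*=\lceil(\log\log\lambda)^2\rceil .$$
For large $n$ we have $L_{k_*}\le\lambda^{2\beta}=n^\beta$.

For a real unit cluster $u$ at $n$ on $\Omega_h$, with trace $G$, let
$$I_k=\{i:\ \sup_{Q_i}|G|>e^{-L_k}\}.$$
These sets increase with $k$, and $I_0\neq\emptyset$ by (6).

**Proposition 3.** *Consider the event that $h\in\mathcal H_n$ and that $(I_k,I_{k+1})$ is stalled for some such $u$ and some $k<k_*$. Its probability is $O(n^{-2})$.*

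Proof: The events below are projections of Borel sets, hence measurable after completion. Fix $k$ and put
$$\epsilon=e^{-L_k},\qquad a=e^{-L_{k+1}/2},\qquad\ell=\lceil L_{k+1}\rceil.$$
We write $O^*(t)$ for a quantity bounded by $\lambda^Ct$.

The law of $h$ is unchanged if we write
$$h=h_0+a\xi,\qquad h_0=h_*+\sqrt{1-a^2}\,\xi',\tag{20}$$
with $\xi'$ an independent copy of $\xi$. All moments of $\|\xi\|_{C^{k_0}}$ are finite. So we may discard the event $\|\xi\|_{C^{k_0}}>\lambda$, whose probability is $O(n^{-3})$.

Condition on $h_0$ and let $\Omega=\Omega_{h_0}$. Operators without a subscript now refer to $\Omega$. On the event under study $h_0\in\mathcal U_{2M}$. Moreover the identification of the boundaries extends to a diffeomorphism $\Psi:\overline\Omega\to\overline{\Omega_h}$ with $\Psi=\mathrm{id}+O^*(a)$ in $C^3$. By the min-max principle, the eigenvalues of the two domains agree up to a factor $1+O^*(a)$. We may therefore assume that $\Omega$ satisfies (11).

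Fix a stalled pair $(I,I')$, and suppose that $(I_k,I_{k+1})=(I,I')$ for some $u$. Then
$$|G|\le a^2\quad\text{on }Y.\tag{21}$$

**Step 1: a net for the trace.** Let $u_p=D_h^pu$ and $\tilde u_p=u_p\circ\Psi$. Then $\tilde u_p$ lies in the domain of $A$, and
$$D\tilde u_p=\tilde u_{p+1}+O^*(a2^{-p})\quad\text{in }L^2(\Omega).$$
Let $P_1=1_{[-1,1]}(D)$. On the range of $P_1$, where $\|D\|\le1$, iterate this relation forwards. On its complement, where $\|D^{-1}\|\le1$, iterate backwards and use $\tilde u_p\to0$. We obtain, uniformly in $p$,
$$\tilde u_p=D^pP_1\tilde u_0+O^*(a)\quad\text{in }H^2(\Omega).$$
Now $P_1\tilde u_0\in\mathcal E$, because $W\le\tau\lambda$. By (21) and part A of Proposition 2, it lies within $O^*(a)$ of $\mathcal E_0$.

Choose an $a$-net $\mathcal N$ of the real ball of radius $2$ in $\mathcal E_0$, with at most $(5/a)^{\dim\mathcal E_0}$ points. For $y\in\mathcal N$, let $G^y$ have components $BD^pP_1y$ for $p<\ell$, and zero for $p\ge\ell$. Since $2^{-\ell}\le a$, some $y\in\mathcal N$ satisfies
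$$\|G-G^y\|_\partial=O^*(a).\tag{22}$$

**Step 2: test functions.** By Lemma 3, (22) and Chebyshev's inequality, $|G^y|\ge\epsilon^C$ on $Z_I$ outside a set of measure $\eta|I|/(2N)$. We keep only the points of $\mathcal N$ with this property. For each of them we make the following choices, none of which depends on $\xi$.

Let $\omega$ be a standard Gaussian vector in $\mathbb R^\ell$. At each point of the boundary, $|\omega\cdot G^y|<\eta_2|G^y|$ has probability at most $\eta_2$. Take $\eta_2$ to be a small constant. By Markov's inequality we can fix $\omega$ with $\sum|\omega_q|\le3\ell$, and a set $Z\subset Z_I$ with $|Z_I\setminus Z|\le\eta|I|/N$, such that
$$|G^y|\ge\epsilon^C,\qquad|\omega\cdot G^y|\ge\eta_2|G^y|\qquad\text{on }Z.$$

Take the space $\mathcal V$ associated with $Z$. For $V\in\mathcal V$, the sequence $\hat v_p=\sum_{q\le p}\omega_qv_{p-q}$ also satisfies (13). Put
$$\psi_V=\sum_pG^y_p\,\partial_\nu\hat v_p .$$
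Pointwise,
$$|\psi_V-(\omega\cdot G^y)\partial_\nu v_0|\le3\ell\,|G^y|\sum_{p\ge1}|\partial_\nu v_p|.$$
Divide by $|G^y|$ on $Z$, and use (14) together with $\ell\lambda^{-1/4}\to0$. This gives the first of the estimates
$$\|\psi_V\|_\partial\ge\epsilon^C|V|,\qquad\|\psi_V\|_{H^1}\le\lambda^C|V|.\tag{23}$$
The second follows from (6) and (14).

**Step 3: Green's formula.** Extend the $\hat v_p$ to $\mathbb R^d$ with $\sum_p\|\hat v_p\|_{C^4}=O^*(|V|)$. On $\Omega_h$ we have $(-\Delta-n)u_p=Wu_{p+1}$, and $u_p=0$ on $\partial\Omega_h$. Hence
$$\sum_p\int_{\partial\Omega_h}G_p\hat v_p=\sum_p\int_{\Omega_h}u_p\big[(-\Delta-n)\hat v_p-W\hat v_{p-1}\big].$$
The bracket is a $C^2$ function vanishing on $\Omega$, so the right side is $O^*(a^2|V|)$.

On the left side, the set $Y$ contributes $O^*(a^2|V|)$ by (21). Off $Y$, the functions $\hat v_p$ vanish on $\partial\Omega$, so there
$$\hat v_p\circ\Psi=a\,\xi\,(\nu_*\cdot\nu)\,\partial_\nu\hat v_p+O^*(a^2|V|).$$
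Divide by $a$, and use (21) again and then (22). We find
$$\int_\Sigma\xi\,m\,\psi_V=O^*(a|V|)\qquad\text{for all }V\in\mathcal V.\tag{24}$$
Here $m$ is $\nu_*\cdot\nu$ times the Jacobian of $\Sigma\to\partial\Omega$. It depends only on $h_0$, is bounded below by a positive constant, and is bounded in $C^1$.

**Step 4: counting.** Apply Lemma 4 to $\mathcal M=\{m\psi_V:V\in\mathcal V\}$. Recall that $\log(1/a)=\frac12L_k(\log\lambda)^2$. By (23) and (24) we may take $\Lambda=\epsilon^{-C}$ and $t=a^{3/4}$, and then
$$\Lambda^{C\log\log\Lambda}\le e^{CL_k\log\lambda}\le a^{-1/4}.$$
So for fixed $y$, the event (24) has conditional probability at most $a^{\dim\mathcal V/4}$. By (12), the sum over $y\in\mathcal N$ is at most $a^{c|I|}$.

By (10), the number of stalled pairs with $|I|=i$ is at most $\exp(Ci\lambda^{\beta/2}\log\lambda)$. Since $a\le e^{-\lambda^\beta}$, the sum over all stalled pairs is at most $e^{-c\lambda^\beta}$. Integrating over $h_0$ and summing over $k$ proves the proposition. $\Box$

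We can now finish the proof of the theorem. By the Borel–Cantelli lemma, for almost every $h\in\mathcal U_M$ and all large $n$, no real unit cluster has a stalled pair $(I_k,I_{k+1})$.

Suppose such a cluster had $\sup_{\Gamma_1}|G|\le e^{-n^\beta}$. Every cell meeting $\Gamma_0$ lies in $\Gamma_1$, so $Z_{I_k}\cap\Gamma_0=\emptyset$ for all $k\le k_*$. While $s_{I_k}\le s_*$ we must have $s_{I_{k+1}}>s_{I_k}^{1-\gamma}$. As $s_{I_0}\ge1/\lambda$, this lasts for $O(\log\log\lambda)$ steps. After that each step adds more than $\eta N$ cells, which can happen only $O(1)$ times. This contradicts the choice of $k_*$.

Thus $\sup_{\Gamma_1}|G|>e^{-n^\beta}$. Since $G$ has Lipschitz constant at most $\lambda^C$, it follows that $\|G\|_\Gamma\ge e^{-Cn^\beta}$. Taking real and imaginary parts gives (4), with $2\beta$ in place of $\beta$, for all clusters. Finally let $M$ and $1/\beta$ run through the large integers, and $\Gamma$ through a countable base of open sets. Theorem 1 is proven. $\Box$

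## 5 Null controllability results

### 5.1 An observability estimate

In Sections 5.1 and 5.2, $\Omega$ is any domain satisfying the conclusions of Theorem 1 and Lemma 2. A *finite solution* is a finite sum $w=\sum w_j(t)\varphi_j$ with $w_{tt}+A^2w+\rho A^\alpha w_t=0$. We write
$$\mathcal O=\|\partial_\nu w\|_{L^2(\Gamma\times(0,T))}.$$

**Proposition 4.** *Let $\rho\ge0$, $0<\beta<\min(\alpha,1/20)$ and $\varepsilon=\min(T,1)/4$. There is $C$ such that all finite solutions satisfy, for all $j$,*
$$|w_j(0)|+|w_j'(0)|\le C\exp\big(\varepsilon\rho\mu_j^\alpha+3\mu_j^\beta\big)\,\mathcal O.$$

Proof: **Step 1: a change of variable in (4).** Let $W=n^{1/4}$ and
$$\mathsf z(\mu)=\frac{z^+(\mu)-z^+(n)}{3W/4}.$$
On the complex disc $|\mu-n|\le2W$, the derivative of $z^+$ tends uniformly to $i$ as $n\to\infty$. Hence $(\mu-n)/W=\Theta(\mathsf z(\mu))$, where $\Theta$ is holomorphic on the closed unit disc and bounded there by $4/5$. Also $|\mathsf z|\le3/4$ on the spectrum of a cluster at $n$.

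The Taylor coefficients of $\Theta^p$ are at most $(4/5)^p$ in modulus. So the sum in (4) is at most $5\sum_q\|\partial_\nu\mathsf z(A)^qu\|_\Gamma$. The terms with $q>n^{2\beta}$ total at most $n^C(3/4)^{n^{2\beta}}\|u\|_\Omega$, and can be absorbed. For large $n$, therefore,
$$\|u\|_\Omega\le10\,e^{n^\beta}\sum_{q\le n^{2\beta}}\|\partial_\nu\mathsf z(A)^qu\|_\Gamma.\tag{25}$$

**Step 2: high modes.** Fix $\kappa$ with $\max(\alpha,1/2)<\kappa<1$. Take a Gevrey function $b\ge0$, supported in $(0,\varepsilon)$, with $\int b=1$ and $\|b^{(q)}\|_\infty\le C^{q+1}q^{q/\kappa}$. Its transform $\hat b(\zeta)=\int b(t)e^{\zeta t}dt$ satisfies
$$|\hat b(\zeta)|\le Ce^{\varepsilon(\operatorname{Re}\zeta)_+-c|\zeta|^\kappa},\qquad|\hat b(\zeta)|\ge\tfrac12\ \text{ for }|\zeta|\le1.\tag{26}$$

Let $n_0$ be a large integer, to be chosen. Let $\pi(z)$ be the product of $z^2+\rho\mu^\alpha z+\mu^2$ over the eigenvalues $\mu<n_0$. Then
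$$\pi(\partial_t)w=\sum_{\mu_l\ge n_0}\sum_\pm c_l^\pm e^{z^\pm(\mu_l)t}\varphi_l .$$
Given $\mu_j\ge n_0$, let $n$ be a nearest integer to $\mu_j$, and put $\zeta_l^\pm=z^\pm(\mu_l)-z^+(n)$. Integration by parts gives
$$\sum_{l,\pm}\Big(\frac{4\zeta_l^\pm}{3W}\Big)^q\hat b(\zeta_l^\pm)c_l^\pm\partial_\nu\varphi_l=\Big(\frac{-4}{3W}\Big)^q\int b^{(q)}(t)e^{-z^+(n)t}\,\pi(\partial_t)\partial_\nu w\,dt.\tag{27}$$
Let $q\le n^{2\beta}$, so that $q^{1/\kappa}=o(W)$. Move $\pi(\partial_t)$ onto the other factors. This shows that the right side has norm at most $C_\pi n^{C_\pi}e^{\varepsilon\rho n^\alpha/2}\mathcal O$ on $\Gamma$.

On the left side, the terms with sign $+$ and $|\mu_l-n|\le W/2$ add up to $\partial_\nu\mathsf z(A)^qu$, where $u$ is the cluster
$$u=\sum_{|\mu_l-n|\le W/2}\hat b(\zeta_l^+)c_l^+\varphi_l .$$
By (26), $\|u\|_\Omega\ge|c_j^+|/2$. For every other term,
$$|\zeta|\ge c(W+|\mu_l-n|),\qquad(\operatorname{Re}\zeta)_+\le C|\zeta|^\alpha,\qquad q\le C|\zeta|^{2/5}.$$
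By (26), its multiplier is at most $C\exp(-c(W+|\mu_l-n|)^\kappa)$.

Put $\varpi_l=\exp(-\varepsilon\rho\mu_l^\alpha-2\mu_l^\beta)$ and $\mathfrak m=\max_{l,\pm}\varpi_l|c_l^\pm|$, which is finite. We have $\varpi_j/\varpi_l\le Ce^{C|\mu_l-n|^\alpha}$. So (25) and (27) give
$$\varpi_j|c_j^+|\le C_\pi\mathcal O+C\,\mathfrak m\,e^{2n^\beta}\sum_l\mu_l\,e^{C|\mu_l-n|^\alpha-c(W+|\mu_l-n|)^\kappa}.$$
The constants in the last term do not depend on $\pi$. By Weyl's law, and because $\kappa>\alpha$ and $W^\kappa\ge n^{1/8}$, the coefficient of $\mathfrak m$ tends to zero as $n\to\infty$. Choose $n_0$ so that it is at most $1/2$ for all $n\ge n_0$.

The same estimate applied to $\bar w$ bounds $c_j^-$. Hence $\mathfrak m\le C\mathcal O$. Since $|\pi(z^\pm(\mu_j))|\ge c$ for $\mu_j\ge n_0$, the proposition holds for these modes.

**Step 3: low modes.** Write $w=w^{\rm lo}+w^{\rm hi}$, splitting the spectrum at $n_0$. Let $b_1$ be a function like $b$, and put $\tilde w(t)=\int b_1(s)w(t+s)\,ds$. If the support of $b_1$ is close enough to $0$, the map $w^{\rm lo}\mapsto\tilde w^{\rm lo}$ is invertible on the finite-dimensional space of low solutions.

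By Step 2 and the bound (26) for $b_1$, we have $\|\partial_\nu\tilde w^{\rm hi}(t)\|_\Gamma\le C\mathcal O$ for $2\varepsilon\le t\le3\varepsilon$. Hence
$$\|\partial_\nu\tilde w^{\rm lo}\|_{L^2(\Gamma\times(2\varepsilon,3\varepsilon))}\le C\mathcal O .$$
It remains to see that the left side is a norm on the low solutions. Suppose it vanishes, and recall Section 2.1. The coefficient of a term $te^{zt}$ in $\tilde w^{\rm lo}$ lies in one eigenspace and has zero Cauchy data on $\Gamma$. It vanishes by unique continuation. The coefficient of a term $e^{zt}$ has components in at most two eigenspaces, and these vanish by Lemma 2 and unique continuation. $\Box$

### 5.2 Proof of Theorems 2 and 3

Multiply (2) by $w_j(T-t)$, integrate, and sum. This shows that $u(T)=u_t(T)=0$ if and only if every finite solution $w$ satisfies
$$\int_0^T\!\!\int_\Gamma\big[g(t)\,\partial_\nu w(T-t)-f(t)\,\partial_\nu Aw(T-t)\big]=-\langle u^1,w(T)\rangle-\langle u^0,w_t(T)+\rho A^\alpha w(T)\rangle,\tag{28}$$
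with bilinear pairings. By Proposition 4,
$$|w_j(T)|+|w_j'(T)|\le C\mu_j\exp\big(-\tfrac14\rho T\mu_j^\alpha+3\mu_j^\beta\big)\,\mathcal O.\tag{29}$$

Let $\rho>0$. Since $\beta<\alpha$, (29) gives $\|w(T)\|_{X^s}+\|w_t(T)\|_{X^s}\le C_s\mathcal O$ for every $s$. So the right side of (28) is a linear functional of $\partial_\nu w|_{\Gamma\times(0,T)}$, with norm at most $C$ times the norm of the data. The Riesz representation theorem provides $g$, with $f=0$. Since $Aw$ is also a finite solution, the same argument provides $f$, with $g=0$. This proves Theorem 2.

Let $\rho=0$, and take $\beta$ smaller than the exponent $b$ of Theorem 3. By (29) and the Cauchy–Schwarz inequality, the right side of (28) is again a bounded functional of either observation. This proves Theorem 3. $\Box$

### 5.3 Proof of Proposition 1

Consider eigenfunctions $\varphi=r^{(1-d)/2}y(r)Y_l$, where $Y_l$ is a normalized spherical harmonic of degree $l$. Then
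$$-y''+b_lr^{-2}y=\mu y,\qquad y(1)=y(2)=0,$$
with $b_l\to\infty$. Let $y$ be the positive normalized ground state. The min-max principle gives $\mu=b_l/4+o(b_l)$. So for large $l$ we have $y''\ge b_ly/9$ on $[1,3/2]$, and on this interval
$$y(r)\ge3b_l^{-1/2}\,y'(1)\sinh\big(\sqrt{b_l}\,(r-1)/3\big).$$
Since $y$ has norm one, $\|\partial_\nu\varphi\|_\Gamma\le Ce^{-c\sqrt\mu}$.

Apply (28) with $u^0=0$, $u^1=\varphi$ and $w=e^{z^+(\mu)t}\varphi$. Either part of Theorem 2 would give
$$e^{-\rho T\mu^\alpha/2}\le C\mu^Ce^{-c\sqrt\mu}.$$
This is false for large $l$ if $\alpha<1/2$, or if $\alpha=1/2$ and $\rho T<2c$. $\Box$

## 6 Conclusion

For the Gaussian measures specified by (3), we have shown the following on almost every smooth domain in dimension $d\ge2$.

1. Clusters of eigenfunctions are observable from every open part of the boundary, with a loss smaller than every stretched exponential.
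2. One boundary control gives null-controllability in any time, for all $\alpha\in(0,1)$ and $\rho>0$.
3. Without damping, the same holds for data with stretched-exponentially decaying coefficients.

Several questions remain open.

A) The argument is probabilistic. It does not decide whether a given domain has these properties, and it does not estimate the cost as $T\to0$.

B) The lower bound in (3) supplies the fine structure that scatters trapped waves. For random boundaries in a Gevrey class, one may expect a critical value of $\alpha$ between $0$ and $1/2$ that depends on the class.

C) Neumann and shear controls, treated for the beam in [AE2], would require different trace estimates.

## 7 Appendix

**Proof of Lemma 1.** Ivrii's theorem [I] concerns a smooth bounded domain whose periodic billiard trajectories form a set of measure zero. It states that
$$\#\{\mu_j\le\lambda^2\}=c_d|\Omega|\lambda^d-c_d'|\partial\Omega|\lambda^{d-1}+o(\lambda^{d-1}).$$
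This implies the bound in the lemma, so we verify the hypothesis. In any smooth domain, the trajectories with a tangency, or with infinitely many reflections in finite time, form a null set.

Call a trajectory an *$l$-loop* if its successive impacts $x_0,\dots,x_l$ are transversal, $x_0,\dots,x_{l-1}$ are distinct, and $x_l=x_0$. Every transversal periodic trajectory contains an $l$-loop for some $l\ge2$, and the billiard map preserves null sets. By Fubini's theorem, it suffices to fix $l$, $x_0\in\Sigma$ and an initial direction, and to show that the set of $h$ giving an $l$-loop is null.

Near such an $h$, the point $x_l\in\Sigma$ is a $C^1$ function of $h\in C^3(\Sigma)$. Vary $h$ by a function supported near $x_{l-1}$, which vanishes at $x_{l-1}$ and has nonzero differential there. This leaves $x_0,\dots,x_{l-1}$ fixed and rotates the last segment to first order. Hence the differential of $x_l$ is nonzero. The span of the $e_j$ is dense in $C^3$, so $\partial_{e_j}x_l\ne0$ for some $j$.

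For each $j$, the set $\{h:\ x_l=x_0,\ \partial_{e_j}x_l\ne0\}$ meets every line parallel to $e_j$ in a countable set. It is null because $\xi_j$ has a density and is independent of the other coordinates. $\Box$

**Proof of Lemma 2.** The eigenfunctions $\phi,\phi'$ may be taken real. By unique continuation, their common normal derivative is not identically zero on the open set. After scaling and taking a countable union, it suffices to show that the following event is null for each $M$ and each fixed ball $\Gamma\subset\Sigma$:

- $h\in\mathcal U_M$;
- there are eigenpairs $(\mu,\phi)$, $(\mu',\phi')$ with $\mu,\mu',\|\phi\|,\|\phi'\|\le M$ and $|\mu-\mu'|\ge1/M$;
- their normal derivatives $g,g'$ satisfy $g=g'\ge1$ on $\Gamma$.

Use (20) with $a\to0$. Restrict to $\|\xi\|_{C^{k_0}}\le M'$ and condition on $h_0$. Constants may now depend on $M,M',\Gamma$. Let $P$ be the spectral projection of $\Omega=\Omega_{h_0}$ for $[0,2M]$. Its rank is at most some $p=p(M)$.

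The pull-backs of $\phi,\phi'$ solve their eigenvalue equations on $\Omega$ up to $O(a)$. They therefore lie within $O(a)$ of the range of $P$ in $H^2$. So $(\mu,\mu',g,g')$ is within $O(a)$, in $\mathbb R^2\times L^2\times L^2$, of one of $O(a^{-2p-2})$ quadruples $(\mu_0,\mu_0',g_0,g_0')$ that do not depend on $\xi$. Here $\mu_0,\mu_0'\in[0,M]$, and $g_0,g_0'$ are bounded in $C^1$.

Fix a subspace of $C_c^\infty(\Gamma)$ of dimension $5p+5$. Within it, consider the $f$ that are orthogonal to the normal derivatives of the range of $P$. They form a space of dimension at least $4p+5$. As in (7), there are solutions of $(\Delta+\mu_0)v=0$ and $(\Delta+\mu_0')v'=0$ with boundary value $f$ and $Pv=Pv'=0$. Their $C^4$ norms are $O(\|f\|_\partial)$.

Extend $v$ and $v'$ across the boundary. Since $Pv=0$, we have $\int_{\Omega_h}\phi v=O(a\|f\|_\partial)$. Green's formula then gives
$$\int_{\partial\Omega_h}gv=(\mu_0-\mu)\int_{\Omega_h}\phi v+O(a^2\|f\|_\partial)=O(a^2\|f\|_\partial),$$
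and likewise for $g'v'$. Subtract the two relations. On $\Gamma$ we have $g=g'$, and $v-v'$ vanishes on $\partial\Omega$. Off $\Gamma$, both $v$ and $v'$ vanish on $\partial\Omega$. As in (24), we obtain
$$\int_\Sigma\xi\,m\,\psi_f=O(a\|f\|_\partial),\qquad\psi_f=g_0\,\partial_\nu v-g_0'\,\partial_\nu v'.$$

Next we bound $\psi_f$ from below. For $\mu_j>2M$, the Fourier coefficients of $v$ and $v'$ are $-\langle f,\partial_\nu\varphi_j\rangle$ divided by $\mu_j-\mu_0$ and $\mu_j-\mu_0'$ respectively. Hence $\langle v,v'\rangle\ge\frac12\|v\|_\Omega^2$. The trace inequality $\|f\|_\partial^2\le C\|v\|_\Omega\|v\|_{H^1}$ gives $\|v\|_\Omega\ge c\|f\|_\partial$. Therefore
$$\Big|\int_\Gamma\bar f\,\partial_\nu(v-v')\Big|=|\mu_0-\mu_0'|\,\langle v,v'\rangle\ge c\|f\|_\partial^2.$$
Since $g=g'\ge1$ on $\Gamma$, it follows for small $a$ that $\|\psi_f\|_\partial\ge c\|f\|_\partial$. Also $\|\psi_f\|_{H^1}\le C\|f\|_\partial$.

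Apply Lemma 4 to each quadruple for which these two bounds hold. The conditional probability of the event is at most
$$Ca^{-2p-2}\,a^{(4p+5)/2}=Ca^{1/2}.$$
Let $a\to0$, and then $M'\to\infty$. $\Box$
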